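\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Superpolynomial Balance of Nonlinear Functions by Hybridizing Binary Matching with Differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krieger, Azriel and Kapelner showed that greedy switching within $n$ optimally matched pairs reduces the imbalance of one uniform covariate to $O_p(n^{-4})$. We give a polynomial-time design that keeps the same pairs and handles any fixed number $p$ of covariates whose density on a cube is bounded above and below. It reduces their imbalance to $n^{-A\log n}$, for any prescribed constant $A$. The same assignment balances all analytic functions of the covariates to within $\exp\{-c(\log n)^{1+1/(p+1)}\}$, and its covariance matrix is at most $1+o(1)$ times that of matching. For functions of any smoothness $s$, a second tuning attains the minimax root mean square imbalance $n^{-1/2-s/p}$ up to logarithms. Earlier polynomial-time guarantees for such classes stop at $n^{-1}$. The rate for covariate means extends to normal covariates in every dimension and, when $p\ge2$, to every density with finite variance.
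\end{abstract}

\section{Introduction}

An experimenter has measured $p$ continuous covariates on each of $2n$ subjects and must treat half of them. Write $x_a\in\reals^p$ for the covariates of subject $a$, and set $w_a=1$ for treatment and $w_a=-1$ for control. If the response depends on the covariates through a function $f$, then the difference in mean responses carries the error
\[
I(f):=\frac1n\sum_{a=1}^{2n}w_af(x_a),
\]
which we call the \emph{imbalance} of $f$. A design should make this small without knowing $f$. It should also stay random enough to protect against variables that were not measured.

Krieger, Azriel and Kapelner (2020), henceforth KAK20, form optimal pairs and then use greedy switching to decide which member of each pair is treated. For this design, called MG, they obtain $\bar x_T-\bar x_C=O_p(n^{-4})$ when there is a single uniform covariate, and they argue that MG is asymptotically as random as matching. Their argument uses the exponential representation of uniform spacings. They leave other distributions and $p>1$ open, and their rate concerns linear $f$ only.

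Our contribution is a design, \emph{matching then differencing} (MD), which keeps the optimal pairs and improves this result in three ways. Its imbalance is smaller than every power of $n$. It works in every fixed dimension and for non-uniform covariates. Finally, the superpolynomial rate holds for all analytic $f$ at once. Table~\ref{tab:rates} compares it with the closest earlier results.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{l|ccc}
Design & Covariate means & Analytic $f$ & $f$ of smoothness $s$\\ \hline
MG (one uniform covariate) & $n^{-4}$ & -- & --\\
Differencing (no pairs) & $n^{-c\log n/p}$, fixed $c$ & -- & --\\
Kernel Gram--Schmidt walk & $n^{-1}$ $^*$ & $n^{-1}$ $^*$ & $n^{-\min(1/2+s/p,\,1)}$ $^*$\\ \hline
MD (Theorem~\ref{thm:main}) & $n^{-A\log n}$, any $A$ & $e^{-c(\log n)^{1+1/(p+1)}}$ & $n^{-1/2-(1-\varepsilon)s/p}$\\
MD (Theorem~\ref{thm:smooth}) & -- & -- & $n^{-1/2-s/p}$ $^*$
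\end{tabular}
\caption{Imbalance guarantees of polynomial-time designs; see Section~\ref{sec:lit} for sources. The last column is in root mean square. A star means up to logarithmic factors, and a dash means that no separate rate is stated.}
\label{tab:rates}
\end{table}

MD divides the covariate space into small cells. In each cell it uses a few randomly chosen pairs to build \emph{counterweights}: groups of pairs, flipped as a unit, whose effect on the local moments of the covariates is a prescribed vector up to a tiny error. The other pairs are assigned almost independently, and the counterweights cancel the moments they leave behind. The main obstacle is that optimal matching makes the pairs dependent in a way that has no usable description when $p>1$. We avoid describing it. The construction needs only one deterministic condition, and we verify that condition for all collections of short disjoint pairs at once.

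\section{Methodology}

\subsection{Setup and Assumptions}

The covariates $x_1,\dots,x_{2n}$ are independent with density $g$, the dimension $p$ is fixed, and $n$ is large. Except where another distribution is specified, we assume the following.

\begin{assumption}\label{as:cube}
The density is supported on $[0,1]^p$ and satisfies $0<g_-\le g\le g_+<\infty$ there.
\end{assumption}

As in KAK20, the pairs $\{a_i,b_i\}$, with $a_i<b_i$, minimize $\sum_i(x_{a_i}-x_{b_i})^\top\hat\Sigma^{-1}(x_{a_i}-x_{b_i})$, where $\hat\Sigma$ is the sample covariance matrix. The \emph{length} of a pair is the Euclidean distance $\norm{x_{a_i}-x_{b_i}}$, and $\Delta$ is the largest length.

An assignment that keeps the pairs is described by the signs $\sigma_i=w_{a_i}=-w_{b_i}$. The matching design M draws them as independent fair coins. Our designs give $\sigma$ and $-\sigma$ equal probability, but need not be uniform on their support. We write $\E_W$ and $\Cov_W$ for moments given the covariates, and measure randomness by
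\[
\lambda:=\text{the largest eigenvalue of }\Cov_W(\sigma).
\]
Equivalently, $\lambda$ is the least number such that $\Cov_W(w)$ is at most $\lambda$ times its value under M in the semidefinite order. Always $\lambda\ge1$.

For $s>0$, the H\"older norm $\norm{f}_{C^s}$ on the cube bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants, with exponent $s+1-\lceil s\rceil$, of those of top order. The $L^2$ Sobolev space on $\reals^p$ is $\mathcal H^s$. We also put
\[
\mathcal F_n:=\bigl\{f:\ |\partial^\alpha f|\le\alpha!\,n^{|\alpha|/(4p)}\text{ on }[0,1]^p\text{ for all }|\alpha|\ge1\bigr\}.
\]
Every function analytic in a neighborhood of the cube lies in $\mathcal F_n$ for all large $n$.

Constants $c,C>0$ may depend on $p$, on $g_\pm$ (on $g$ when Assumption~\ref{as:cube} is dropped), and on the prescribed $A$ and $\varepsilon$. A subscript $s$ allows dependence on $s$. Running time counts arithmetic operations on real numbers and draws of uniform random variables.

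\subsection{Previous Literature}\label{sec:lit}

One line of work makes finitely many means as equal as possible. It includes rerandomization (Morgan and Rubin, 2012) and greedy switching, whose rate is $n^{-1-2/p}$ (Krieger et al., 2019). The differencing method of Karmarkar and Karp (1982) reaches $n^{-c\log n}$ in one dimension; see also Yakir (1996). Turner, Meka and Rigollet (2020) obtain $n^{-c\log n/p}$ for $p=O(\sqrt{\log n})$ when all entries are independent with a common Lipschitz density. These theorems do not control the covariance of the assignment, and they do not apply to the dependent differences produced by multivariate matching. Under assumptions on the hardness of lattice problems, no polynomial-time algorithm reaches $\exp(-\log^{3+\varepsilon}n)$ for normal inputs (Vafa and Vaikuntanathan, 2025).

A second line protects against nonlinear responses. Optimal matching before randomization was studied by Greevy et al.\ (2004), and Kallus (2018) showed that it is minimax for Lipschitz responses. The closest work to ours is Cytrynbaum (2026). For Sobolev smoothness $s$, he shows that a kernel Gram--Schmidt walk has excess variance $2n\E I(f)^2$ of order $n^{-\min(2s/p,1)}$ up to logarithms, and that no design improves on $n^{-2s/p}$. He also combines the walk with matching. Theorem~\ref{thm:smooth} closes the gap between his bounds for $s>p/2$, up to logarithms.

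We use the Gram--Schmidt walk of Bansal et al.\ (2019) in the following form, due to Harshaw et al.\ (2024). Given vectors $v_i\in\reals^d$ of norm at most one and $\phi\in(0,1)$, it produces in polynomial time mean-zero signs with
\begin{equation}\label{eq:gsw}
\Cov(\sigma)\preceq\phi^{-1}\mathrm{Id},\qquad \Cov\Bigl(\sum_i\sigma_iv_i\Bigr)\preceq(1-\phi)^{-1}\mathrm{Id}.
\end{equation}

Several other ingredients are borrowed. Our differencing routine is a pigeonhole version of Karmarkar--Karp, related to the round-by-round cancellation of Blum et al.\ (2003) and Wagner (2002). Hiding a target in a randomly chosen input is a device from cryptographic reductions (Impagliazzo and Naor, 1996; Micciancio and Regev, 2007). Fourier analysis of random signed sums is used in discrepancy theory by Hoberg and Rothvoss (2019). Removing a local polynomial and randomizing the remainder, and the corresponding lower bound, come from numerical integration (Bakhvalov, 1959).

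\subsection{Our Algorithms}

MD uses two routines in $\reals^d$. Their parameters are positive integers $H$, $k$, $q\ge2k$ and $L_1,\dots,L_d$. Put
\[
\Gamma=\binom qk-1,\qquad L=\sum_jL_j,\qquad N=2q(4k)^L,\qquad\tau=\Gamma^{-L},\qquad r=H^6.
\]

\textbf{Differencing.} A \emph{round on coordinate $j$} turns a list of vectors into a shorter list. Take $q$ members and form all sums of $k$ of them. Find the two sums whose $j$th coordinates are closest. Their difference is a signed sum of between $2$ and $2k$ members. Delete those members and put the difference in the new list. Stop when the new list has $1/(4k)$ times the original length.

The routine receives $N$ vectors. It takes $N/2$ unused inputs, performs $L_j$ rounds on coordinate $j$ for each $j$, and keeps one member of the final list. The inputs occurring in that member are marked as used. This is repeated until more than $N/2$ inputs are used. The output is the coefficient vector $\theta\in\{-1,0,1\}^N$ of the sum of the kept members. All choices follow a fixed deterministic rule.

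\textbf{Counterweights.} This routine receives $v_1,\dots,v_m$. Let
\begin{equation}\label{eq:block}
Y=\sum_{l=1}^r\epsilon_lv_{i_l}+U,
\end{equation}
where the $i_l$ are uniform on $\{1,\dots,m\}$, the $\epsilon_l$ are fair signs, $U$ is uniform on $[-\tau,\tau]^d$, and all are independent. The \emph{targets} are the vectors $H2^{-l}\mathbf e_j$, for $1\le j\le d$ and $1\le l\le\lceil\log_2(H/\tau)\rceil$, where $\mathbf e_j$ is the $j$th unit vector.

For each target $t$ in turn, repeat the following attempt until it succeeds. Draw independent copies $Y_1,\dots,Y_N$ of $Y$, with noise terms $U_1,\dots,U_N$, and an independent uniform $J\in\{1,\dots,N\}$. Run differencing on these copies, with $Y_J$ replaced by $Y_J-t$. The attempt succeeds if $\theta_J\ne0$ and the $Nr$ sampled indices are distinct and occur in no earlier counterweight. The counterweight for $t$ is then
\[
\theta_J\sum_{a=1}^N\theta_a(Y_a-U_a),
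\]
a signed sum of distinct $v_i$. Let $\res$ be the set of indices occurring in counterweights.

To \emph{cancel} a vector $S$, go through the targets in each coordinate from largest to smallest. Give each the sign opposite to that coordinate of the running sum of $S$ and the signed targets. Then multiply each counterweight by the sign of its target. This defines $\sigma_i$ for $i\in\res$.

\textbf{The design MD.} Choose a degree $K\ge1$. Index the $d=\binom{K+p}{p}-1$ coordinates by the multi-indices $\alpha$ with $1\le|\alpha|\le K$. Let $h$ be the smallest number at least $(H^{21}/n)^{1/p}$ for which $1/(2h)$ is an integer, and let $\rho=n^{-1/p}\log^2n$.

Compute the optimal pairs, cut $[0,1]^p$ into cubic cells of side $2h$, and attach pair $i$ to the cell containing $x_{a_i}$. For a cell $Q$ with center $z$, and each of its $m_Q$ pairs, put
\begin{equation}\label{eq:features}
\Psi_Q(x)=\Bigl(\bigl((x-z)/h\bigr)^\alpha\Bigr)_{1\le|\alpha|\le K},\qquad
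v_i=\frac{h}{3K\sqrt d\,\rho}\bigl(\Psi_Q(x_{a_i})-\Psi_Q(x_{b_i})\bigr).
\end{equation}
Then do the following independently in each nonempty cell.
\begin{enumerate}
\item Build counterweights from the vectors $v_i$ of the cell.
\item Assign its other pairs by the Gram--Schmidt walk with $\phi=1-H^{-1/2}$. Repeat this step until $S=\sum_{i\notin\res}\sigma_iv_i$ has norm at most $H$.
\item Cancel $S$ with the counterweights.
\item Multiply all signs in the cell by one fair sign.
\end{enumerate}
If some counterweight, or Step 2 in some cell, needs more than $n$ attempts, abandon the run and draw from M instead. Thus MD always keeps the pairs and is symmetric under $\sigma\mapsto-\sigma$.

\subsection{Theoretical Investigation of MD}

The analysis rests on two propositions, proved in the Supporting Information. The first is about arbitrary fixed vectors. Its main hypothesis is a version of Cram\'er's non-lattice condition.

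\begin{proposition}\label{prop:weights}
Let $v_1,\dots,v_m\in\reals^d$ have norm at most one, and let $0<\kappa\le1$. Suppose that $H$ exceeds a sufficiently large absolute constant, that $H\ge\max\{N,\,dL\log\Gamma,\,(7/\kappa)^d\}$, that $m\ge H^{20}$, and that
\begin{equation}\label{eq:cramer}
\frac1m\sum_{i=1}^m\sin^2\ip{\xi}{v_i}\ge\kappa\min(1,\norm\xi^2)\qquad\text{whenever }\norm\xi\le e^{H^2}.
\end{equation}
Then each attempt at a counterweight succeeds with conditional probability at least $1/4$. With unlimited attempts, the following hold.
\begin{enumerate}[(a)]
\item Cancelling any $S$ with $\norm S\le H$ gives $|S_j+\sum_{i\in\res}\sigma_iv_{ij}|\le m\Gamma^{-L_j}$ for every $j$.
\item We have $|\res|\le2H^8$, and $\E(\sum_{i\in\res}|\zeta_i|)^2\le16H^{-4}\norm\zeta^2$ for every $\zeta\in\reals^m$.
\end{enumerate}
\end{proposition}

The second says that optimal pairs satisfy these hypotheses. For a constant $C_*$, call a tuning \emph{admissible} if $n\le\Gamma\le n^{O(1)}$, every $L_\alpha$ is at least $K+1$, and
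\begin{equation}\label{eq:adm}
\max\bigl\{N,\ dL\log\Gamma,\ (e^{C_*K}\log^4n)^d\bigr\}\le H\le n^{1/42}.
\end{equation}
One call to differencing takes $\Gamma(Nd)^{O(1)}$ operations, so MD runs in polynomial time under every admissible tuning. Also $h\le2(H^{21}/n)^{1/p}$.

\begin{proposition}\label{prop:pairs}
There is $C_*=C_*(p,g_-,g_+)$ such that the following holds for every admissible tuning. On an event $\good$ that depends only on the covariates and has probability at least $1-e^{-c\log^2n}$, we have $\Delta\le\rho\le h/(3K\sqrt d)$, and the vectors \eqref{eq:features} satisfy the hypotheses of Proposition~\ref{prop:weights} in every cell.
\end{proposition}

On $\good$, \eqref{eq:gsw} and Markov's inequality show that an attempt at Step 2 fails with probability at most $dH^{-3/2}\le H^{-1/2}$. There are at most $2H$ targets per cell (see the proof of Proposition~\ref{prop:weights}), and hence at most $n$ repeated steps in all. The run is therefore abandoned with probability at most $n(3/4)^n\le e^{-n/4}$.

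\subsubsection{Imbalance}

\begin{theorem}\label{thm:main}
Fix an integer $A\ge1$ and $\varepsilon\in(0,1]$. There is an admissible tuning, with $H=\lfloor n^{\varepsilon/42}\rfloor$, for which MD has the following properties on $\good$.
\begin{enumerate}[(a)]
\item Unless the run is abandoned, $\norm{\bar x_T-\bar x_C}\le n^{-A\log n}$, and $|I(f)|\le n^{-A\log n}$ for every monomial $f$ of degree at most $A$.
\item Unless the run is abandoned,
\[
\sup_{f\in\mathcal F_n}|I(f)|\le\exp\bigl\{-c(\log n)^{1+1/(p+1)}\bigr\}.
\]
\item For every $s>0$, all $n\ge n_0(s)$ and all $f\in C^s$,
\[
\bigl(\E_WI(f)^2\bigr)^{1/2}\le C_s\norm f_{C^s}\,n^{-1/2-(1-\varepsilon)s/p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The tuning.} Let $\gamma=\varepsilon/42$ and $d_A=\binom{A+p}p-1$. Choose a constant $k$ with $k\gamma^2\ge12(A+1)d_A\log(4k)$, and let $q=\lfloor n^{\gamma/3}\rfloor$. Then $n\le n^{k\gamma/4}\le\Gamma\le n^k$. With $c_0=2^{-p-3}\gamma/\max\{C_*,\log(4k)\}$, set
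\[
K=\bigl\lfloor(c_0\log n)^{1/(p+1)}\bigr\rfloor,\qquad
L_\alpha=\begin{cases}\bigl\lceil\gamma\log n/(3d_A\log(4k))\bigr\rceil,&|\alpha|\le A,\\ K+1,&|\alpha|>A.\end{cases}
\]
For large $n$ we have $K\ge A$ and $L_\alpha\ge K+1$. Since $d(K+1)\le(2K)^{p+1}\le2^{p+1}c_0\log n$,
\[
N\le Cn^{\gamma/3+\gamma/3+\gamma/4},\qquad e^{C_*Kd}\le n^{\gamma/4},\qquad dL\log\Gamma=O(\log^3n).
\]
Also $(\log n)^{4d}=n^{o(1)}$, because $d=O((\log n)^{p/(p+1)})$. So the tuning is admissible, and the choice of $k$ gives
\begin{equation}\label{eq:gain}
\Gamma^{-L_\alpha}\le n^{-(A+1)\log n}\qquad(|\alpha|\le A).
\end{equation}

\emph{A decomposition.} This step holds for any admissible tuning. Let $Q^*$ be the cube concentric with $Q$ and of twice its side. On $\good$ it contains both members of each pair attached to $Q$. For each cell choose a polynomial $P_Q=c_{Q,0}+\sum_{\alpha\ne0}c_{Q,\alpha}\Psi_{Q,\alpha}$, and for its pairs put
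\[
\zeta_i=(f-P_Q)(x_{a_i})-(f-P_Q)(x_{b_i}).
\]
The scale factor in \eqref{eq:features} is at least one. So, unless the run is abandoned, Proposition~\ref{prop:weights}(a) bounds the signed sum of the differences of $\Psi_{Q,\alpha}$ over the pairs of $Q$ by $m_Q\Gamma^{-L_\alpha}$. As $\sum_Qm_Q=n$,
\begin{equation}\label{eq:decomp}
\Bigl|I(f)-\frac1n\ip\sigma\zeta\Bigr|\le\max_Q\sum_{\alpha\ne0}|c_{Q,\alpha}|\,\Gamma^{-L_\alpha}.
\end{equation}

\emph{Part (a).} Take $P_Q=f$, so that $\zeta=0$. The coefficients $c_{Q,\alpha}$ are nonnegative and sum to the value of $f$ at the top corner of $Q$, which is at most one. Now apply \eqref{eq:gain}.

\emph{Part (b).} Take the Taylor polynomial of degree $K$ at the center of $Q$. Since $h\le2n^{-1/(2p)}$, its nonconstant coefficients satisfy $|c_{Q,\alpha}|\le1$. Its remainder on $Q^*\cap[0,1]^p$ is at most $(2phn^{1/(4p)})^{K+1}\le n^{-(K+1)/(5p)}$. Hence $|I(f)|\le dn^{-K-1}+2n^{-(K+1)/(5p)}$, which gives the claim.

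\emph{Part (c).} Let $\norm f_{C^s}=1$ and $s\le K$, and take the Taylor polynomial of degree $\lceil s\rceil-1$. Then $|\zeta_i|\le C_sh^s$, and the right side of \eqref{eq:decomp} is at most $C_sn^{-K-1}$. Theorem~\ref{thm:random}(a), whose proof uses only the two propositions and \eqref{eq:gsw}, gives $\lambda\le2$. An abandoned run has $|I(f)|\le2\norm f_\infty$. Therefore
\begin{equation}\label{eq:rms}
\bigl(\E_WI(f)^2\bigr)^{1/2}\le\frac{\sqrt2\norm\zeta}{n}+C_sn^{-K-1}+2\norm f_\infty e^{-n/8}.
\end{equation}
Since $h\ge1/n$, this is at most $C_sn^{-1/2}h^s$, for any admissible tuning with $K\ge s$. For the present tuning $K\to\infty$ and $h\le2n^{-(1-\varepsilon)/p}$.
\end{proof}

Smaller cells reduce the loss in part (c) to a power of $\log n$.

\begin{theorem}\label{thm:smooth}
Let $1\le K\le\log\log n$. There is an admissible tuning of degree $K$ such that, for each fixed $s$ with $0<s\le K$, all $n\ge n_0(s)$, and $\omega_n=(\log n)^{CsK^{p+1}}n^{-1/2-s/p}$, the following hold.
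\begin{enumerate}[(a)]
\item On $\good$, $(\E_WI(f)^2)^{1/2}\le C_s\norm f_{C^s}\,\omega_n$ for all $f\in C^s$.
\item If $s>p/2$, then $(\E I(f)^2)^{1/2}\le C_s\norm f_{\mathcal H^s}\,\omega_n$ for all $f\in\mathcal H^s$, where $\E$ also averages over the covariates.
\end{enumerate}
Conversely, with probability tending to one, every design, paired or not, satisfies
\[
\sup_{\norm f_{C^s}\le1}\bigl(\E_WI(f)^2\bigr)^{1/2}\ge c_sn^{-1/2-s/p}.
\]
\end{theorem}

A fixed $K$ is thus minimax up to logarithms for all $s\le K$. Taking $K=\lfloor\log\log n\rfloor$ gives one design with rate $n^{-1/2-s/p+o(1)}$ for every $s$.

\begin{proof}
Let $k$ be the least integer with $\binom{2k}k>n$, and let $q=2k$. Then $n\le\Gamma\le4n$ and $k\le1+\log_2n$. Set $L_\alpha=K+1$, so that $L\le(2K)^{p+1}$. For a large constant $C'$, the choice $H=\lceil(\log n)^{C'K^{p+1}}\rceil=n^{o(1)}$ satisfies \eqref{eq:adm}. It gives $n^{-1/2}h^s\le C_s\omega_n$, and (a) follows from \eqref{eq:rms}.

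For (b), let $\norm f_{\mathcal H^s}=1$. Sobolev embedding gives $\norm f_\infty\le C_s$. Let $P_Q$ be the projection of $f$ in $L^2(Q^*)$ onto the polynomials of degree less than $s$. After rescaling $Q^*$, equivalence of norms on this finite-dimensional space gives $|c_{Q,\alpha}|\le C_s$. So \eqref{eq:rms} again holds on $\good$.

The Bramble--Hilbert inequality (Dupont and Scott, 1980, including noninteger $s$) states that $\norm{f-P_Q}_{L^2(Q^*)}\le C_sh^s|f|_{\mathcal H^s(Q^*)}$, where the last factor is the Sobolev seminorm of order $s$. The cubes $Q^*$ have bounded overlap, so
\[
\E\bigl[\norm\zeta^21_\good\bigr]\le2\sum_Q\sum_{a=1}^{2n}\E\bigl[(f-P_Q)^2(x_a)1_{\{x_a\in Q^*\}}\bigr]\le C_snh^{2s}.
\]
The complement of $\good$ adds at most $C_se^{-c\log^2n}$ to $\E I(f)^2$. This proves (b).

For the converse, let $t=\eta n^{-1/p}$ with $\eta$ a small constant. The number of unordered pairs of subjects within distance $t$ has mean at most $n/4$ and variance $O(n)$. So, with probability tending to one, at least $n$ subjects have no other subject within distance $t$. Center at each of them a rescaled copy of a fixed smooth bump, of radius $t/3$ and height $\pm c_st^s$, with independent fair signs. The sum $f$ has $\norm f_{C^s}\le1$. For every $w$, the average of $I(f)^2$ over the signs is at least $c_s^2t^{2s}/n$. Average over $w$ and choose the best signs.
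\end{proof}

For the covariate means, Assumption~\ref{as:cube} can be dropped.

\begin{theorem}\label{thm:general}
Let the covariates have any density with finite second moments. If $p=1$, suppose also that $\Delta\to0$ in probability. For every $A$, there is a symmetric polynomial-time design that keeps the optimal pairs and has $\norm{\bar x_T-\bar x_C}\le n^{-A\log n}$ with probability tending to one.
\end{theorem}

Normal covariates satisfy the condition on $\Delta$, by Proposition~\ref{prop:normal} below.

\begin{proof}
Finite second moments give $\Delta=o_p(n^{1/2})$. So $\Delta n^{1/p}=o_p(n)$ for every $p$. Choose deterministic $B_n\to\infty$ with $B_n=o(n)$ and $\Pr(\Delta n^{1/p}\le B_n)\to1$. Then choose $\Lambda_n\to\infty$ so slowly that $j_n=\lceil\Lambda_n^2B_n\rceil=o(n)$.

Let $\ell=C_1n^{-1/p}$ and $v_i=(x_{a_i}-x_{b_i})/\ell$. Take $d=p$, with $H,q,k$ and the degree-one values of $L_\alpha$ from the proof of Theorem~\ref{thm:main} for $\varepsilon=1$. By Lemma~\ref{lem:general}, there are constants $C_1\ge1$ and $\kappa>0$ such that, with probability tending to one, at least $3n/5$ pairs have length at most $\ell$ and their vectors satisfy \eqref{eq:cramer}. Work on this event and on $\{\Delta n^{1/p}\le B_n\}$. Proposition~\ref{prop:weights} applies to these vectors. Letting $\xi\to0$ in \eqref{eq:cramer} shows that their average of $v_iv_i^\top$ is at least $\kappa\,\mathrm{Id}$.

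Build counterweights from these pairs. From those that remain, draw a uniform subset $\res'$ of size $j_n$, repeating until $V=\sum_{\res'}v_iv_i^\top\succeq(\kappa j_n/2)\mathrm{Id}$. Since $|\res|=o(n)$ and $j_n\to\infty$, an attempt succeeds with probability $1-o(1)$, by Chebyshev's inequality.

Assign all pairs outside $\res\cup\res'$ by the Gram--Schmidt walk on $v_i/B_n$, with $\phi=1-1/\Lambda_n$. Repeat until their signed sum $S=\sum\sigma_iv_i$ has norm at most $\Lambda_nB_n$. By \eqref{eq:gsw}, an attempt fails with probability at most $p/\Lambda_n$.

For $i\in\res'$, put $z_i=-v_i^\top V^{-1}S$. Then $|z_i|\le2/(\kappa\Lambda_n)\le1$ and $\sum_{\res'}z_iv_i=-S$. Round these numbers as in Beck and Fiala (1981): while more than $p$ lie in $(-1,1)$, move along a linear dependence among their vectors until one reaches $\pm1$. Round the remaining ones arbitrarily. The signed sum outside $\res$ now has norm at most $2p\le H$. Cancel it with the counterweights, and multiply all signs by a fair sign. As in MD, fall back on M if any repeated step fails $n$ times or cannot be carried out.

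Outside an event of vanishing probability, each coordinate of $\bar x_T-\bar x_C=(\ell/n)\sum_i\sigma_iv_i$ is at most $\ell n^{-(A+1)\log n}$ in absolute value, by Proposition~\ref{prop:weights}(a) and \eqref{eq:gain}.
\end{proof}

\subsubsection{Degree of Randomness}

\begin{theorem}\label{thm:random}
\begin{enumerate}[(a)]
\item Under every admissible tuning, MD has $\lambda\le1+4H^{-1/2}$ on $\good$. Thus $\lambda\le1+n^{-c}$ in Theorem~\ref{thm:main}, and $\lambda=1+o(1)$ in Theorem~\ref{thm:smooth}.
\item If $\Delta=o_p(n^{1/2-1/p})$, the design of Theorem~\ref{thm:general} can be chosen with $\lambda=1+o_p(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
First allow unlimited attempts. Fix a cell and a vector $\zeta$ indexed by its pairs. Given $\res$, Step 2 conditions the walk on an event of probability at least $1-H^{-1/2}$. By \eqref{eq:gsw},
\[
\E_W\Bigl(\sum_{i\notin\res}\sigma_i\zeta_i\Bigr)^2\le(1-H^{-1/2})^{-2}\norm\zeta^2.
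\]
Proposition~\ref{prop:weights}(b) bounds the sum over $\res$ whatever its signs are. Minkowski's inequality gives
\[
\E_W\ip\sigma\zeta^2\le\bigl\{(1-H^{-1/2})^{-1}+4H^{-2}\bigr\}^2\norm\zeta^2\le(1+3H^{-1/2})\norm\zeta^2.
\]
Different cells are independent and have mean zero by Step 4, so this holds for all $\zeta\in\reals^n$. Replacing abandoned runs by fresh draws from M adds at most $e^{-n/4}\norm\zeta^2$. This proves (a).

In (b), we may choose $B_n$ and $j_n$ to be $o(\sqrt n)$. The set $\res'$ is drawn from at least $n/2$ pairs and accepted with probability at least $1/2$. So it contains a given pair with probability at most $4j_n/n$. By Cauchy--Schwarz, $\E_W(\sum_{\res'}|\zeta_i|)^2\le4j_n^2\norm\zeta^2/n$. The same argument now gives
\[
\sqrt\lambda\le\{(1-1/\Lambda_n)(1-p/\Lambda_n)\}^{-1/2}+4H^{-2}+2j_n/\sqrt n+o(1)=1+o(1).\qedhere
\]
\end{proof}

KAK20 assess randomness through the accidental bias of Efron (1971) and through the probabilities that two subjects share an arm. The former equals $2\lambda$ here, against $2$ for M. For the latter, $\Cov_W(\sigma)$ has unit diagonal, so its squared off-diagonal entries sum to at most $(\lambda-1)n$. Over subjects in different pairs, the probabilities therefore differ from $1/2$ by $o(n^{-1/2})$ in root mean square.

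Some extra condition is needed in part (b), as a single normal covariate shows.

\begin{proposition}\label{prop:normal}
For nondegenerate normal covariates, $\Delta\to0$ in probability. Hence Theorem~\ref{thm:general} applies for all $p$, and Theorem~\ref{thm:random}(b) applies for all $p\ge2$. For $p=1$, no symmetric design that keeps the optimal pairs has both $\bar x_T-\bar x_C=o_p(1/(n\sqrt{\log n}))$ and $\lambda=1+o_p(1)$.
\end{proposition}

The proof is in the Supporting Information.

\section{Consequences for Estimation}

Let the responses be $y_a=\frac12\beta_Tw_a+f(x_a)+\mathcal E_a$, where the $\mathcal E_a$ are arbitrary fixed numbers. The estimator $\hat\beta=\bar y_T-\bar y_C$ is unbiased under MD, and its error is $I(f)+n^{-1}\sum_i\sigma_i(\mathcal E_{a_i}-\mathcal E_{b_i})$. For a fixed analytic $f$, Theorems~\ref{thm:main} and~\ref{thm:random} give, on $\good$,
\[
\bigl\{\E_W(\hat\beta-\beta_T)^2\bigr\}^{1/2}\le\frac{1+n^{-c}}{n}\Bigl\{\sum_i(\mathcal E_{a_i}-\mathcal E_{b_i})^2\Bigr\}^{1/2}+O\bigl(e^{-c(\log n)^{1+1/(p+1)}}\bigr).
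\]
Up to the factor $1+n^{-c}$, the first term is the error that matching would have if $f$ were known and subtracted. The five response models simulated by KAK20 are polynomials of degree at most two in two uniform covariates. For all five, the second term improves to $O(n^{-A\log n})$ when $A\ge2$. When the unexplained variation is of constant size, the first term dominates and the gain over matching is of lower order.

We report no simulations. The cells used in our proofs are far too large for the sample sizes that KAK20 consider.

\section{Concluding Remarks}

Optimal pairs leave enough freedom to balance every analytic function of the covariates beyond any power of $n$. This can be done in polynomial time, at a vanishing relative cost in worst-case variance.

The results have limits. They are asymptotic and concern fixed $p$, and the degree of the running time in Theorem~\ref{thm:main} grows with $A$ and $1/\varepsilon$. They concern a new design, so the rate of MG itself for $p>1$ is not determined here. For covariate means, we make the constant in the Karmarkar--Karp exponent arbitrary but do not improve its order $\log^2n$. We do not know whether the exponent in Theorem~\ref{thm:main}(b) is the best possible in polynomial time, or how far the logarithms in Theorem~\ref{thm:smooth} can be reduced.

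\section*{References}
{\small
Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.} 4, 3--18.

Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2019). The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing} 15.

Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1--8.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM} 50, 506--519.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestija} 7, 345--356.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation} 34, 441--463.

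Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58, 403--417.

Greevy, R., Lu, B., Silber, J. H. and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. \emph{Biostatistics} 5, 263--275.

Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association} 119, 2934--2946.

Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. \emph{SODA 2019}.

Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. \emph{Journal of Cryptology} 9, 199--216.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{Journal of the Royal Statistical Society B} 80, 85--112.

Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

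Krieger, A. M., Azriel, D. and Kapelner, A. (2019). Nearly random designs with greatly improved balance. \emph{Biometrika} 106, 695--701.

Krieger, A. M., Azriel, D. and Kapelner, A. (2020). Better experimental design by hybridizing binary matching with imbalance optimization. arXiv:2012.03330.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing} 37, 267--302.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics} 40, 1263--1282.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{Proceedings of Machine Learning Research} 125, 3455--3486.

Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

Wagner, D. (2002). A generalized birthday problem. \emph{CRYPTO 2002}.

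Yakir, B. (1996). The differencing algorithm LDM for partitioning: a proof of a conjecture of Karmarkar and Karp. \emph{Mathematics of Operations Research} 21, 85--99.
}

\appendix
\section*{Supporting Information}

\section{The Counterweights}

Throughout this section the hypotheses of Proposition~\ref{prop:weights} hold. They imply $d\le\log H$, $\kappa\ge1/H$ and $\tau^{-d}\le e^H$.

\begin{lemma}\label{lem:diff}
For any inputs $u_1,\dots,u_N\in[-B,B]^d$, differencing returns $\theta$ with more than $N/2$ nonzero entries and $|\sum_a\theta_au_{aj}|\le BN^2\Gamma^{-L_j}$ for every $j$.
\end{lemma}

\begin{proof}
Before round $l\le L$, the list has length $q(4k)^{L-l+1}\ge4q$. The round deletes at most half of it, so $q$ members are always available.

Suppose that the round acts on coordinate $j$, and that this coordinate is bounded by $b$ in the list. The $\Gamma+1$ sums lie in $[-kb,kb]$, so two differ by at most $2kb/\Gamma$. The bound on any other coordinate grows by a factor of at most $2k$. Hence coordinate $j$ of a final member is at most $B(2k)^L\Gamma^{-L_j}\le BN\Gamma^{-L_j}$ in absolute value.

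Members of a list are signed sums of disjoint nonempty sets of inputs. The same is true of the kept members, so there are at most $N$ of them. Add their bounds.
\end{proof}

\begin{lemma}\label{lem:shift}
If $\norm t\le H$, then $Y$ in \eqref{eq:block} and $Y-t$ have total variation distance at most $1/8$.
\end{lemma}

\begin{proof}
Let $D$ be the difference of their densities. Since $\E\norm Y^2\le r+d\le2r$ and $\norm t\le\sqrt r$, each density has mass at most $1/50$ outside the ball of radius $11\sqrt r$. That ball has volume at most $V=(22\sqrt r)^d=e^{O(\log^2H)}$. Hence
\[
\norm D_1\le1/25+(V\norm D_2^2)^{1/2}.
\]
Put $\varphi(\xi)=m^{-1}\sum_i\cos\ip\xi{v_i}$ and $\chi(\xi)=\prod_j\sin(\tau\xi_j)/(\tau\xi_j)$. By Plancherel's identity,
\[
V\norm D_2^2=\frac V{(2\pi)^d}\int\bigl|e^{\mathrm i\ip\xi t}-1\bigr|^2\varphi(\xi)^{2r}\chi(\xi)^2\,d\xi.
\]
Jensen's inequality and \eqref{eq:cramer} give $\varphi(\xi)^2\le\exp\{-\kappa\min(1,\norm\xi^2)\}$ for $\norm\xi\le e^{H^2}$. The region $\norm\xi\le1$ therefore contributes at most
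\[
\frac{VH^2}{(2\pi)^d}\int\norm\xi^2e^{-r\kappa\norm\xi^2}d\xi=\Bigl(\frac{11}{\sqrt{\pi\kappa}}\Bigr)^d\frac{H^2d}{2r\kappa}\le\frac1H.
\]
Since $\int\chi^2=(\pi/\tau)^d$, the region $1<\norm\xi\le e^{H^2}$ contributes at most $4V\tau^{-d}e^{-r\kappa}\le4Ve^{H-H^5}$.

In the remaining region some $|\xi_j|$ exceeds $e^{H^2}/\sqrt d$. Bounding that factor of $\chi^2$ by $(\tau\xi_j)^{-2}$ gives a contribution of at most $8Vd^{3/2}\tau^{-d-1}e^{-H^2}\le8Vd^{3/2}e^{2H-H^2}$. Thus $\frac12\norm D_1\le1/50+O(H^{-1/2})\le1/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The number of targets is at most $d(1+\log_2H)+H/\log2\le2H$. An attempt samples $Nr\le H^7$ indices, so $|\res|\le2H^8$.

If $t$ were not subtracted, $\theta$ would be independent of $J$, and $\Pr(\theta_J\ne0)$ would be at least $1/2$. By Lemma~\ref{lem:shift}, subtracting $t$ changes the joint law of $J$ and the inputs by at most $1/8$ in total variation. A repeated or previously used index occurs with probability at most $(H^{14}+2H^{15})/m\le1/8$. So an attempt succeeds with probability at least $1/4$.

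The inputs lie in $[-2H^6,2H^6]^d$. On success,
\[
\theta_J\sum_a\theta_a(Y_a-U_a)-t=\theta_J\sum_a\theta_a\bigl(Y_a-t1_{\{a=J\}}\bigr)-\theta_J\sum_a\theta_aU_a.
\]
By Lemma~\ref{lem:diff}, coordinate $j$ of this error is at most $2H^8\Gamma^{-L_j}+N\tau\le3H^8\Gamma^{-L_j}$ in absolute value.

When $S$ is cancelled, induction shows that after the first $l$ targets in a coordinate, the running sum there is at most $H2^{-l}$ in absolute value. It ends at most $\tau$. Replacing the targets by their counterweights gives at most $\tau+6H^9\Gamma^{-L_j}\le m\Gamma^{-L_j}$. This is (a).

Given the earlier counterweights, the next one comes from an attempt conditioned on an event of probability at least $1/4$. It therefore contains a given index with probability at most $4H^7/m$. So $\Pr(i\in\res)\le8H^8/m$, and Cauchy--Schwarz gives
\[
\E\Bigl(\sum_{i\in\res}|\zeta_i|\Bigr)^2\le2H^8\sum_i\Pr(i\in\res)\zeta_i^2\le16H^{-4}\norm\zeta^2.\qedhere
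\]
\end{proof}

\section{The Optimal Pairs}

The first lemma is a standard exchange argument; compare Cytrynbaum (2026, Lemma B.3).

\begin{lemma}\label{lem:swap}
Suppose that the condition number of $\hat\Sigma$ is at most a fixed constant. There is a constant $C_0$ such that, for every $t>0$:
\begin{enumerate}[(a)]
\item a ball of radius $t$ contains at most $3^p$ subjects whose pairs are longer than $C_0t$;
\item if the ball of radius $t$ about the midpoint of a pair contains more than $3^p$ subjects, then that pair has length at most $C_0t$.
\end{enumerate}
Consequently, for $\ell\le h$, a cube of side $2h$ contains at most $C(h/\ell)^p$ subjects whose pairs are longer than $\ell$.
\end{lemma}

\begin{proof}
A linear change of variables reduces to $\hat\Sigma=\mathrm{Id}$, at the cost of a factor in $C_0$. Put the center of the ball at the origin.

Suppose that more than $3^p$ subjects in the ball have pairs longer than $6t$. Their partners have norm greater than $5t$. By a volume comparison, at most $3^p$ unit vectors can have all mutual distances greater than one. So two of these subjects, at $x$ and $x'$, have partners at $y$ and $y'$ that make an angle of at most $60^\circ$ at the origin. Then
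\begin{align*}
\norm{x-x'}^2+\norm{y-y'}^2&\le4t^2+\norm y^2+\norm{y'}^2-\norm y\norm{y'},\\
\norm{x-y}^2+\norm{x'-y'}^2&\ge\norm y^2+\norm{y'}^2-2t(\norm y+\norm{y'}).
\end{align*}
Since $(\norm y-2t)(\norm{y'}-2t)>8t^2$, exchanging partners lowers the cost. This contradiction proves (a).

For (b), let the pair have length $D>6t$. By the above, the ball contains a member of another pair of length at most $6t$. Both members of that pair lie within $7t$ of the origin. Optimality against an exchange gives $D^2\le2(D/2+7t)^2$, so $D\le34t$.

For the last claim, cover the cube by balls of radius $\ell/C_0$ and apply (a).
\end{proof}

\begin{lemma}\label{lem:poly}
Fix $\nu\ge1$ and $\eta\in(0,1)$. There is $C=C(\nu,\eta)$ with the following property. Let $F$ be a real polynomial on $\reals^\nu$ of degree at most $K$, with a nonconstant coefficient of absolute value at least $b\in(0,1]$. Then $\{|\sin F|\le be^{-CK}\}$ occupies at most a fraction $\eta$ of $[-1,1]^\nu$.
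\end{lemma}

\begin{proof}
Some derivative $G=\partial_jF$ has a coefficient of absolute value at least $b$. By Bernstein's growth inequality, a univariate polynomial of degree at most $K$ is bounded on the complex unit disc by $3^K$ times its supremum on $[-1,1]$. Applying this in each variable, and then Cauchy's estimate, gives $\sup_{[-1,1]^\nu}|G|\ge b3^{-\nu K}$.

The inequality of Brudnyi and Ganzburg (1973) states that if $E$ occupies a fraction $\vartheta$ of a convex body in $\reals^\nu$, then the supremum of $|G|$ on the body is at most $(4\nu/\vartheta)^K\sup_E|G|$. So, with $\gamma_0=b3^{-\nu K}(\eta/(8\nu))^K$, the set $\{|G|<\gamma_0\}$ occupies at most a fraction $\eta/2$ of the cube.

Consider a segment of the cube parallel to axis $j$. Apart from finitely many points, its intersection with $\{|G|\ge\gamma_0\}$ is a union of at most $3K$ intervals on which $G$ is monotone and of one sign. On such an interval $T$, the image of Lebesgue measure under $F$ has a density that is monotone on $F(T)$ and bounded by $1/\gamma_0$. Comparing a sum with an integral, the image modulo $\pi$ has density at most $1/\gamma_0+|T|/\pi$.

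The condition $|\sin F|\le t$ confines $F$ modulo $\pi$ to a set of length at most $\pi t$. Within these intervals it therefore holds on total length at most $t(3\pi K/\gamma_0+2)$. For $t=be^{-CK}$ and large $C$, this is at most a fraction $\eta/2$ of the segment. Integrate over the other coordinates.
\end{proof}

The next lemma holds for any density and does not mention the matching. Fix positive constants $C_1,C_2,c_1$. Let $Q$ be any nonrandom cube with center $z$ and side $2h$, and put $\mu=nh^p$ and $\ell=C_1n^{-1/p}$. Call an ordered pair $(a,b)$ of distinct subjects \emph{short} if $x_a,x_b\in Q\cap\{g\le C_2\}$ and $\norm{x_a-x_b}\le\ell$. Write
\[
D_{ab}=(h/\ell)\bigl(\Psi_Q(x_a)-\Psi_Q(x_b)\bigr).
\]

\begin{lemma}\label{lem:cramer}
There is $C_3=C_3(p,C_1,C_2,c_1)$ such that, if $\mu$ is large and $d\le\mu^{1/4}$, the following holds with probability at least $1-e^{-c_1\mu/2}$. For every $\xi$ with $0<\norm\xi\le e^{\sqrt\mu}$, every collection of disjoint short pairs has fewer than $c_1\mu$ members satisfying
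\begin{equation}\label{eq:bad}
|\sin\ip\xi{D_{ab}}|\le\delta\min(1,\norm\xi),\qquad\delta:=e^{-C_3K}.
\end{equation}
\end{lemma}

\begin{proof}
First fix $\xi\ne0$. For a short pair write $x_a=z+hu$ and $x_b=x_a+\ell u'$, with $(u,u')\in[-1,1]^{2p}$. Then $\ip\xi{D_{ab}}$ is a polynomial of degree at most $K$ in $(u,u')$. For $\alpha_j\ge1$, its coefficient of $u_j'u^{\alpha-\mathbf e_j}$ is $-\alpha_j\xi_\alpha$. So it has a nonconstant coefficient of absolute value at least $\min(1,\norm\xi)/\sqrt d$.

Given $\eta$, apply Lemma~\ref{lem:poly} and use $d\le(K+1)^p$. For large $C_3$, the probability that $(a,b)$ is short and satisfies \eqref{eq:bad} with $2\delta$ in place of $\delta$ is at most $C_2^2(4h\ell)^p\eta$. These events are independent for disjoint pairs. The probability that $j=\lceil c_1\mu\rceil$ disjoint pairs all have this property is thus at most
\[
\frac{\{4n^2C_2^2(4h\ell)^p\eta\}^j}{j!}\le\Bigl(\frac{4^{p+1}eC_1^pC_2^2\eta}{c_1}\Bigr)^j\le e^{-c_1\mu},
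\]
once $\eta$ is a small enough constant.

We now make this uniform in $\xi$. Short pairs have $\norm{D_{ab}}\le B:=K\sqrt d$. Also $|\sin(tx)|\ge t|\sin x|$ for $0\le t\le1$ and $|x|\le1$. So if \eqref{eq:bad} holds for some $\xi$ with $0<\norm\xi<1/B$, it holds for the positive multiple of $\xi$ with norm $1/B$. It suffices to treat $1/B\le\norm\xi\le e^{\sqrt\mu}$.

Take a net of this annulus with mesh $\delta/(2B^2)$. As $K\le d\le\mu^{1/4}$, it can be chosen with $\exp\{O(d\sqrt\mu+dK)\}=\exp\{O(\mu^{3/4})\}$ points. If \eqref{eq:bad} holds at $\xi$, then at the nearest net point $\xi'$,
\[
|\sin\ip{\xi'}{D_{ab}}|\le\delta\min(1,\norm{\xi'})+\frac{\delta^2}{2B^2}+\frac\delta{2B}\le2\delta\min(1,\norm{\xi'}).
\]
A union bound over the net completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
We may assume $C_*\ge p$. We have $\mu=nh^p\ge H^{21}\ge\log^{84}n$ and $d\le\log H\le\mu^{1/4}$. Since $d\ge p$, \eqref{eq:adm} gives
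\[
h/\rho=\mu^{1/p}/\log^2n\ge e^{21C_*K}\ge3K\sqrt d.
\]
The eigenvalues of the population covariance matrix lie in $[g_-/12,p]$. By Hoeffding's inequality, $\hat\Sigma$ has bounded condition number except with probability $e^{-cn}$, so Lemma~\ref{lem:swap} applies.

Cut $[0,1]^p$ into congruent cubes of diameter between $\rho/(2C_0)$ and $\rho/C_0$. Each has expected count at least $c\log^{2p}n$. By Chernoff's bound, all contain more than $3^p$ subjects except with probability $e^{-c\log^2n}$. Lemma~\ref{lem:swap}(b) then gives $\Delta\le\rho$.

In particular, both members of a pair attached to $Q$ have rescaled coordinates $u=(x-z)/h$ in $[-1-1/K,1+1/K]^p$. There the gradient of each $u^\alpha$ has norm at most $3K$. Hence $\norm{v_i}\le1$.

By Chernoff's bound again, except with probability $2ne^{-c\mu}$, every cell contains at most $2^{p+2}g_+\mu$ subjects, and its concentric cube of side $h$ contains at least $g_-\mu$. By Lemma~\ref{lem:swap}, a large constant $C_1$ ensures that at most $g_-\mu/2$ of the latter are in pairs longer than $\ell=C_1n^{-1/p}$. Since $\ell<h/2$, the others have their partners in the same cell. Taking $C_2=g_+$, each cell thus has at least $g_-\mu/4$ short matched pairs. In particular,
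\[
H^{20}\le g_-\mu/4\le m_Q\le2^{p+2}g_+\mu.
\]

Apply Lemma~\ref{lem:cramer} in every cell, with $c_1=g_-/8$. It covers the matched pairs because they are disjoint. We have $v_i=tD_{a_ib_i}$ with $t=C_1/(3K\sqrt d\log^2n)\le1$, and $H^2\le\sqrt\mu$. So for each $\xi$ with $\norm\xi\le e^{H^2}$, at least $g_-\mu/8$ pairs of the cell satisfy
\[
\sin^2\ip\xi{v_i}\ge\delta^2t^2\min(1,\norm\xi^2).
\]
This gives \eqref{eq:cramer} with $\kappa=c\delta^2t^2$. None of the constants in $\kappa$ depends on $C_*$, so we can choose $C_*$ with $7/\kappa\le e^{C_*K}\log^4n$. The remaining hypotheses of Proposition~\ref{prop:weights} now follow from \eqref{eq:adm}. Let $\good$ be the intersection of the events used above.
\end{proof}

\begin{lemma}\label{lem:general}
Let $g$ be any density with finite second moments, and let $H\le n^{1/42}$. There are constants $C_1\ge1$ and $\kappa\in(0,1]$ such that, with probability tending to one, at least $3n/5$ matched pairs have length at most $\ell=C_1n^{-1/p}$, and the vectors $(x_{a_i}-x_{b_i})/\ell$ of all such pairs satisfy \eqref{eq:cramer}.
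\end{lemma}

\begin{proof}
The matrix $\hat\Sigma$ converges to a nonsingular limit, so Lemma~\ref{lem:swap} applies. Choose a fixed cube $Q$ and a constant $C_2$ so that $Q\cap\{g\le C_2\}$ has probability greater than $0.9$. With probability tending to one, at most $n/5$ subjects lie outside this set. For large $C_1$, at most $n/5$ subjects in $Q$ have pairs longer than $\ell$. So at least $3n/5$ matched pairs are short.

Apply Lemma~\ref{lem:cramer} with $K=1$, for which $D_{ab}=(x_a-x_b)/\ell$, and with $c_1\mu=n/10$. For each nonzero $\xi$ in the required range, at least $n/2$ short matched pairs violate \eqref{eq:bad}. This gives \eqref{eq:cramer} with $\kappa=\delta^2/2$.
\end{proof}

\section{Normal Covariates}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
The matching is affine invariant, so assume standard normal covariates. Fix $\eta>0$ and put $R=\sqrt{2\log n}$. With probability tending to one, all subjects lie within $R+\eta$ of the origin.

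Take an $\eta$-net, with $O(R^p)$ points, of the ball of radius $R-2\eta$. The ball of radius $\eta$ about a net point has expected count at least $c_\eta e^{\eta R}$. So, with probability tending to one, all these balls contain more than $3^p$ subjects. The ball of radius $5\eta$ about the midpoint of any pair contains one of them. Lemma~\ref{lem:swap}(b) gives $\Delta\le5C_0\eta$, which proves the first claim.

Now let $p=1$. The optimal pairs are consecutive order statistics. Write $x_a=\psi(T_a)$, where $T_a=-\log(1-\Phi(x_a))$ is standard exponential and $\Phi$ is the normal distribution function. Mills' ratio gives $\psi'(t)\asymp t^{-1/2}$ for $t\ge1/2$. By R\'enyi's representation, the $i$th spacing from the top among the $T_a$ is $E_i/i$, with independent standard exponential $E_i$.

With probability tending to one, the top $\lfloor\sqrt n\rfloor+1$ values of $T_a$ lie in $[\frac13\log n,2\log n]$, and the top $n+1$ exceed $1/2$. The squares of the top $n$ normal spacings then sum to at most
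\[
\frac C{\log n}\sum_{i\le\sqrt n}\frac{E_i^2}{i^2}+C\sum_{\sqrt n<i\le n}\frac{E_i^2}{i^2}=O_p(1/\log n).
\]
By symmetry the same holds for the bottom $n$. The top spacing is at least $cE_1/\sqrt{\log n}$.

Let $u$ be the vector of within-pair differences divided by its norm, with the top pair listed first. We have shown that $u_1^{-2}=O_p(1)$. The assumed imbalance rate and the lower bound on the top spacing give $\ip u\sigma=o_p(1)$. Put $\zeta=\mathbf e_1-u_1u$. Then $\norm\zeta^2=1-u_1^2$ and $|\ip\zeta\sigma|\ge1-|\ip u\sigma|$. Consequently $\E_W\ip\zeta\sigma^2\ge1-o_p(1)$, and
\[
\lambda\ge\frac{1-o_p(1)}{1-u_1^2}.
\]
If $\lambda=1+o_p(1)$, this forces $u_1=o_p(1)$, contradicting $u_1^{-2}=O_p(1)$.
\end{proof}

\end{document}
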